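# Forecast Horizons for Infinite Horizon Production Planning with Bounded Economies of Scale

Claude

*Autonomous unpublished manuscript*

We consider single-item production planning over an infinite horizon with deterministic demand, integer quantities, discounting, and no backlogging. Costs may vary over time, and marginal production costs are bounded above and away from zero. For convex costs, Smith and Zhang (1998) gave a closed-form forecast horizon that does not depend on demand. We ask how much economy of scale such a result can tolerate. We drop convexity and assume instead that, within each period, marginal production cost falls by at most $\eta$ as the lot grows. If a saving of $\eta$ cannot pay for carrying a unit $k$ periods, then a forecast of explicit, demand-independent length narrows the optimal first decision to at most $k$ candidates. If the saving more than pays, there is a problem for which no finite forecast does so. For $k=1$ our horizon is the shortest one valid for all problems with the given cost bounds. For general $k$ we locate the shortest such horizon to within $k-1$ periods.

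(*Forecast Horizon*; *Dynamic Lot Sizing*; *Economies of Scale*; *Nonconvex Costs*)

## 1. Introduction

A firm that plans production over an indefinite future must decide how much of that future to forecast. A number of periods is called a *forecast horizon* if the data for those periods determine a first decision that is optimal whatever comes later (Bès and Sethi 1988). The most useful forecast horizons can be computed before any demand is forecast. We call a horizon *uniform* if it depends only on the discount factor and on bounds on marginal costs.

What is known depends on the shape of the production cost. The convex theory goes back to Modigliani and Hohn (1955). Smith and Zhang (1998) used a monotonicity theorem of Veinott (1964) to show that optimal production levels increase with the planning horizon. They deduced that any horizon longer than the greatest profitable carrying time is a forecast horizon. Cheevaprawatdomrong and Smith (2004) treated stochastic demand with linear costs, and Ghate and Smith (2009) treated backlogging with convex costs. These extensions also rest on monotonicity.

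With setup costs or concave costs, forecast horizons can fail to exist. Research beginning with Wagner and Whitin (1958) has therefore concentrated on detecting them in a given data stream (Lundin and Morton 1975, Chand and Morton 1986, Federgruen and Tzur 1994, 1995). These procedures track the decisions that could still prove optimal and stop when only one first decision remains. Advance bounds are available when demand is initially constant (Chand, Sethi, and Proth 1990; Chand, Sethi, and Sorger 1992). General infinite horizon theory gives existence when the optimum is unique (Bean and Smith 1984) and characterizes when an optimal first decision can be detected (Lortz et al. 2015).

A firm that pays overtime but also receives a small incremental quantity discount has costs that are neither convex nor concave. Does a small discount destroy the uniform forecast horizon? When a larger one does, how much does a finite forecast still decide? We have not found these questions addressed in the literature.

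In this paper, we answer both for the integer model of Smith and Zhang, with no assumption on the shape of the costs. Let $\alpha$ be the discount factor. Suppose marginal holding costs are at least $\sigma$, marginal production costs lie in $[\delta,\gamma]$ with $\delta>0$, and marginal production cost falls by at most $\eta\le\gamma-\delta$ within a period. The governing condition is

$$\delta+\sigma(1+\alpha+\cdots+\alpha^{k-1})>\alpha^k(\delta+\eta). \tag{1}$$

It says that making a unit now at price $\delta$ and carrying it $k$ periods costs more than making it then at price $\delta+\eta$.

Under (1), a closed-form uniform horizon leaves at most $k$ candidates for the first decision. If (1) is strictly reversed, this conclusion fails for every finite horizon. For $\sigma>0$ and little discounting, the number of candidates that must be allowed is thus about $\lfloor\eta/\sigma\rfloor+1$. It does not depend on the demands or on $\gamma$. When $\eta<\sigma$, the shortest uniform horizon leaving a single candidate is then about $(\gamma-\delta-\eta)/(\sigma-\eta)$. This can far exceed the greatest profitable carrying time.

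Monotonicity in the horizon fails in this setting. We start from the familiar observation that a forecast horizon appears when the optimal paths for different futures merge. The idea of tracking candidates is also familiar, from the regeneration sets of Lundin and Morton and the lists of Federgruen and Tzur. The new step is a bound on how many optimal paths can stay apart, and for how long, obtained by following the path with the least inventory.

In §2, we state the model. In §3, we establish the horizon and its consequences for solution convergence. In §4, we prove the lower bounds. In §5, we show how to compute the candidates and give numerical values.

## 2. Problem Formulation

We use the following notation for periods $n=1,2,\ldots$.

**Constants and functions:**

- $\alpha$ = the discount factor, $0<\alpha<1$
- $I_0$ = the initial inventory (a nonnegative integer)
- $D_n$ = the demand in period $n$ (a nonnegative integer)
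- $c_n(x)$ = the cost of making $x$ units in period $n$, with $c_n(0)=0$
- $m_n(x)=c_n(x)-c_n(x-1)$ = the marginal cost of the $x$th unit, $x\ge1$
- $h_n(x)$ = the cost of ending period $n$ with $x$ units, with $h_n(0)=0$

**Decision variables:**

- $P_n$ = the quantity made in period $n$
- $I_n$ = the inventory at the end of period $n$

The problem is

$$(Q)\qquad\text{Minimize: } C(P)=\sum_{n=1}^\infty\alpha^{n-1}[c_n(P_n)+h_n(I_n)]$$

$$\text{subject to: } I_{n-1}+P_n-D_n=I_n,\qquad P_n,\,I_n\ge0\text{ and integer},\qquad n=1,2,\ldots.$$

Fix $\alpha$, together with $\sigma\ge0$, $0<\delta\le\gamma<\infty$, and $0\le\eta\le\gamma-\delta$. An *instance* is a choice of $I_0$ and $(D_n,c_n,h_n)_{n\ge1}$ satisfying the following assumptions.

**A0.** *$h_n(x)-h_n(x-1)\ge\sigma$ for all $n$ and all $x\ge1$.*

**A1.** *Some feasible schedule has finite cost.*

**A2.** *$\delta\le m_n(x)\le\gamma$ for all $n$ and all $x\ge1$.*

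**A3.** *$m_n(x)-m_n(y)\le\eta$ for all $n$ and all $1\le x<y$.*

Convex production cost is the case $\eta=0$. When $\eta=\gamma-\delta$, A3 adds nothing to A2. A setup cost $K$ added to a convex cost lowers marginal cost by at most $K$ after the first unit. Assumption A3 does not restrict how prices change between periods.

Two instances *agree through $M$* if they have the same $I_0$ and the same data in periods $1,\ldots,M$.

**DEFINITION.** A positive integer $N$ is a *$k$-forecast horizon* for an instance if there is a set of at most $k$ production levels that contains an optimal first decision of every instance agreeing with it through $N$. It is *uniform* if it is a $k$-forecast horizon for every instance.

A 1-forecast horizon is a forecast horizon in the usual sense.

It is convenient to absorb the holding cost into prices. Put

$$\theta=\frac{\sigma}{1-\alpha},\qquad a=\delta+\theta,\qquad b=\gamma+\theta,$$

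$$A_k=(1-\alpha^k)a-\alpha^k\eta,\qquad B_k=(1-\alpha^k)b-\eta.$$

Condition (1) says exactly that $A_k>0$. Also,

$$B_k-A_k=(1-\alpha^k)(\gamma-\delta-\eta)\ge0.$$

When $A_k>0$, define

$$L_k=\log_\alpha\frac{A_k}{B_k}\ge0,\qquad N_k=k-1+\max\{1,\lceil L_k\rceil\}, \tag{2}$$

where $\lceil\cdot\rceil$ is the usual ceiling.

## 3. Existence of $k$-Forecast Horizons

We first select one optimal schedule for each instance. We then show that $k+1$ selected schedules with a common forecast cannot keep distinct inventories for long.

### 3.1. Lean Schedules

By A2, a schedule of cost at most $C$ satisfies $P_n\le C/(\alpha^{n-1}\delta)$. Cost is a supremum of partial sums and so is lower semicontinuous in the product topology. By A1, the optimal schedules therefore form a nonempty compact set. Minimizing $P_1$ over this set, then $P_2$, and so on, yields a lexicographically smallest optimal schedule. We call it the *lean* schedule.

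Let $Q(T)$ be the problem restricted to periods $1,\ldots,T$. An optimal schedule for $Q(T)$ ends with the least feasible inventory, since otherwise its last unit of production could be cancelled. We may therefore identify $Q(T)$ with the instance obtained by setting $D_n=0$, $c_n(x)=\gamma x$, and $h_n(x)=\sigma x$ for $n>T$. We write $P^*(T)$ for its lean schedule.

**LEMMA 1.** *Let $P$ be lean. If $s\le t$, $P_s>0$, and $I_s,\ldots,I_t>0$, then*

$$\alpha^{s-1}[m_s(P_s)+\theta]<\alpha^t[m_{t+1}(P_{t+1}+1)+\theta]\le\alpha^tb.$$

**PROOF.** Move one unit of production from period $s$ to period $t+1$. The new schedule is feasible and lexicographically smaller, so it costs strictly more. By A0, its holding cost is lower by at least

$$\sigma(\alpha^{s-1}+\cdots+\alpha^{t-1})=\theta(\alpha^{s-1}-\alpha^t).$$

Hence

$$0<\alpha^tm_{t+1}(P_{t+1}+1)-\alpha^{s-1}m_s(P_s)-\theta(\alpha^{s-1}-\alpha^t).$$

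This is the first inequality. The second is A2. □

**LEMMA 2.** *Let $P$ and $P'$ be the lean schedules of two instances that agree through $t$. If $I_t=I'_t$, then $P_n=P'_n$ for all $n\le t$.*

**PROOF.** Exchanging the first $t$ decisions of $P$ and $P'$ gives a feasible schedule for each instance. By optimality, the two initial segments have equal cost, so both new schedules are optimal. By leanness, each segment is lexicographically no larger than the other. □

### 3.2. Schedules That Do Not Meet

**LEMMA 3.** *Consider the lean schedules of $k+1$ instances that agree through period $n+N-1$. Suppose their inventories are pairwise distinct in each of the periods $n,\ldots,n+N-1$. Then there are $k$ sequences $(v^i_1,\ldots,v^i_N)$, $i=1,\ldots,k$, with the following properties.*

(i) *$a\le v^i_r<\alpha b$ for all $i$ and $r$.*

(ii) *For each $r=2,\ldots,N$, we have $v^i_r=v^i_{r-1}/\alpha$ for all $i$ with at most one exception. The exceptional sequence satisfies $v^i_r\ge v^i_{r-1}/\alpha-\eta$.*

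**PROOF.** In each period $t$ of the given range, call the schedule with the least inventory *lowest*. The other $k$ schedules have positive inventory. To each of them we assign a *source*, which is a period $s\le t$ such that $P_s>0$ and $I_s,\ldots,I_t>0$. Its *value* in period $t$ is

$$\alpha^{s-t}[m_s(P_s)+\theta].$$

This value is at least $a$ by A2 and less than $\alpha b$ by Lemma 1.

In period $n$, a schedule that is not lowest has produced more than the lowest one. Take as its source the last period $s\le n$ in which it produces. Its inventory does not increase from period $s$ to period $n$, so this is a valid source. The resulting $k$ values start the $k$ sequences.

Now pass from period $t-1$ to period $t$. A schedule that is lowest in neither period keeps its source. Its value is divided by $\alpha$, and this continues its sequence. If the lowest schedule does not change, all $k$ sequences are accounted for.

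Otherwise, let $Y$ be lowest in period $t-1$ and let $X\ne Y$ be lowest in period $t$. Both face the same demand in period $t$, so

$$P^Y_t-P^X_t=(I^Y_t-I^X_t)+(I^X_{t-1}-I^Y_{t-1})\ge2. \tag{3}$$

In particular $P^Y_t>0$ and $I^Y_t>0$, so we may give $Y$ the source $t$. Let $Y$ continue the sequence previously carried by $X$, and let $v$ be the value of $X$ in period $t-1$. Applying (3) with A3, and then Lemma 1 to $X$, we obtain

$$m_t(P^Y_t)+\theta\ \ge\ m_t(P^X_t+1)+\theta-\eta\ >\ v/\alpha-\eta.$$

The left side is the value of $Y$ in period $t$. This is the one exception in (ii). Indexing the values by $r=t-n+1$ completes the proof. □

Thus $k$ prices grow at the rate of interest, and in each period only one of them can be reduced, by at most $\eta$. The next lemma bounds how long they can all stay below their ceiling.

**LEMMA 4.** *Suppose $A_k\ge0$ and $N\ge k$. If sequences with properties* (i) *and* (ii) *exist, then*

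$$A_k<\alpha^{N-k+1}B_k. \tag{4}$$

**PROOF.** Define

$$U_r=\frac{1-\alpha}{\alpha}\sum_{i=1}^kv^i_r-\eta.$$

By (ii), $\sum_iv^i_r\ge\alpha^{-1}\sum_iv^i_{r-1}-\eta$. This rearranges to

$$U_r\ge U_{r-1}/\alpha. \tag{5}$$

Fix $0\le j\le k-1$. At most $j$ sequences are exceptional in the $j$ steps leading up to $r=k$. Each of the others satisfies $v^i_k=\alpha^{-j}v^i_{k-j}\ge\alpha^{-j}a$. The $(j+1)$th smallest of the numbers $v^i_k$ is therefore at least $\alpha^{-j}a$. Summing over $j$ gives

$$U_k\ge(\alpha^{-k}-1)a-\eta=\alpha^{-k}A_k. \tag{6}$$

The case $j=k-1$, together with (i), also gives

$$a<\alpha^kb. \tag{7}$$

Likewise, at most $j$ sequences are exceptional in the $j$ steps following $r=N-k+1$. Each of the others satisfies $v^i_r=\alpha^jv^i_{r+j}<\alpha^{j+1}b$. The $(j+1)$th largest of the numbers $v^i_{N-k+1}$ is therefore less than $\alpha^{j+1}b$. Summing gives

$$U_{N-k+1}<(1-\alpha^k)b-\eta=B_k. \tag{8}$$

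If $N-k+1\ge k$, then (5), (6), and (8) yield

$$B_k>\alpha^{-(N-2k+1)}U_k\ge\alpha^{-(N-k+1)}A_k.$$

If $N-k+1<k$, then (7) and $A_k\ge0$ yield

$$B_k>(1-\alpha^k)\alpha^{-k}a-\eta=\alpha^{-k}A_k\ge\alpha^{-(N-k+1)}A_k.$$

In both cases (4) follows. □

### 3.3. Forecast Horizons and Solution Convergence

We can now prove the main result. The bound of $k$ candidates applies to entire initial schedules, however long.

**THEOREM 1.** *Assume* A0–A3 *and* (1). *Fix $n\ge1$ and the data through period $n+N_k-1$. The lean schedules of all instances with these data have at most $k$ distinct initial segments $(P_1,\ldots,P_n)$. In particular, $N_k$ is a uniform $k$-forecast horizon.*

**PROOF.** Suppose $k+1$ of these schedules have distinct initial segments. By Lemma 2, their inventories are pairwise distinct in each of the periods $n,\ldots,n+N_k-1$. Lemmas 3 and 4 give $A_k<\alpha^{N_k-k+1}B_k$. But $N_k-k+1\ge L_k$, so $\alpha^{N_k-k+1}B_k\le A_k$, a contradiction. □

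**COROLLARY 1.** *Assume* A0–A3 *and $\alpha(\delta+\eta)<\delta+\sigma$. Then*

$$N_1=\max\left\{1,\left\lceil\log_\alpha\frac{(1-\alpha)\delta+\sigma-\alpha\eta}{(1-\alpha)\gamma+\sigma-\eta}\right\rceil\right\} \tag{9}$$

*is a uniform forecast horizon. A rolling procedure that solves an $N_1$-period problem in each period, and implements the first decision of its lean schedule, generates the lean infinite horizon optimum.*

**PROOF.** Apply Theorem 1 with $k=n=1$ to $Q$ and $Q(N_1)$. Their lean first decisions coincide. After that decision, the remaining problem is again an instance, and its lean schedule is the remainder of the original one. Repeat. □

For $k=n=1$, the lower bound $a$ enters Lemma 4 only through a marginal cost of period 1. With $\eta=0$ we may therefore replace $\delta$ by $c_1(1)$ in (9). This recovers formula (29) of Smith and Zhang (1998), apart from rounding when the logarithm is an integer. No convexity of the holding costs is needed.

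For convex costs, Smith and Zhang also proved that finite horizon optima converge. The following is the corresponding statement for general $\eta$.

**COROLLARY 2.** *Assume* A0–A3 *and* (1). *The sequence $P^*(T)$, $T=1,2,\ldots$, has at least one and at most $k$ accumulation points in the product topology. Each is optimal for $Q$.*

**PROOF.** By Theorem 1, for each $n$ the first $n$ decisions of $P^*(T)$ take at most $k$ values as $T$ ranges over $T\ge n+N_k-1$. Each coordinate is therefore bounded, so accumulation points exist. Any $k+1$ distinct accumulation points would already be distinct on some finite initial segment, which is impossible.

An accumulation point agrees on periods $1,\ldots,n$ with $P^*(T)$ for some $T\ge n$. Hence it is feasible, and its cost over those periods is at most the optimal value of $Q(T)$. That value is at most the optimal value of $Q$. Let $n\to\infty$. □

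## 4. Lower Bounds on $k$-Forecast Horizons

We next show that the threshold (1) cannot be improved, and we bound the horizon from below. The examples have unique optimal schedules, so the bounds hold for every tie-breaking rule. They resemble the cycling familiar from constant-demand lot sizing. Here each additional unit in a lot is discounted just enough to pay for its storage, and a small surcharge favors lots of size $k+1$.

Let $F>0$, $G\ge0$, $\varepsilon>0$, and $H\in\{1,2,\ldots,\infty\}$. Set $I_0=0$ and $h_n(x)=\sigma x$. For $n\le H$, set

$$c_n(x)=(G\alpha^{1-n}-\theta)x+F\sum_{j=1}^x\alpha^{\min\{j-1,k\}}+\varepsilon\,\mathbf 1\{n\ge2,\ 1\le x\le k\}. \tag{10}$$

For $n>H$, set $c_n(x)=\gamma x$.

**LEMMA 5.** *Suppose*

$$G+F\alpha^k-\varepsilon\ge a,\qquad F(1-\alpha^k)+2\varepsilon\le\eta,\qquad G\alpha^{1-n}+F+\varepsilon\le b\ \text{ for all }n\le H. \tag{11}$$

*Then these costs satisfy* A0, A2, *and* A3. *Let $1\le T\le H$ be finite, and let demand be one in periods $1,\ldots,T$ and zero afterward. The optimal schedule is unique, and its first decision is the element of $\{1,\ldots,k+1\}$ congruent to $T$ modulo $k+1$.*

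**PROOF.** For $n\le H$, the quantity $m_n(x)+\theta$ is within $\varepsilon$ of $G\alpha^{1-n}+F\alpha^{\min\{x-1,k\}}$. Thus (11) gives A2 and A3, and A0 is immediate.

Marginal production costs are positive, so an optimal schedule makes exactly $T$ units, all by period $T$. Any such feasible schedule has cost

$$\sum_{n=1}^T\alpha^{n-1}[c_n(P_n)+\theta P_n]-\theta\sum_{n=1}^T\alpha^{n-1}.$$

The second sum is a constant. Put $w_u=G+F\alpha^{u-1}$, which is strictly decreasing in $u$. By (10), a lot of size $P_n\ge1$ satisfies

$$\alpha^{n-1}[c_n(P_n)+\theta P_n]\ \ge\ \sum_{j=1}^{P_n}w_{n-1+j}\ \ge\ \sum_{j=1}^{P_n}w_{n-1+I_{n-1}+j}. \tag{12}$$

The first inequality is an equality exactly when $P_n=k+1$, or when $n=1$ and $P_1\le k+1$. The second is an equality exactly when $I_{n-1}=0$.

Cumulative production before period $n$ equals $n-1+I_{n-1}$. Hence, over all lots, the indices on the right of (12) run through $1,\ldots,T$ once each. The sum of the right sides is therefore the same for every schedule.

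A schedule attains this lower bound exactly when its first lot has size between $1$ and $k+1$, and every later lot has size $k+1$ and is made with no inventory on hand. There is exactly one such schedule with total production $T$. Its first decision is as stated. □

Let $N_k^{\min}$ denote the least uniform $k$-forecast horizon, with $N_k^{\min}=\infty$ if there is none.

**THEOREM 2.** *For the class of instances satisfying* A0–A3, *the following hold.*

(a) *If $A_k>0$, then*

$$\lceil L_k\rceil-(k-1)\ \le\ N_k^{\min}\ \le\ \max\{1,\lceil L_k\rceil\}+(k-1).$$

*In particular, if $A_1>0$, then $N_1^{\min}$ is given exactly by* (9).

(b) *If $A_k<0$, some instance has no $k$-forecast horizon at all. It has unit demands, linear holding costs, and the same production cost in all periods after the first. Its finite horizon optimal first decisions cycle through $1,\ldots,k+1$ forever.*

(c) *If $A_k=0$, then $N_k^{\min}=\infty$ when $\gamma>\delta+\eta$, and $N_k^{\min}\le k$ when $\gamma=\delta+\eta$.*

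**PROOF.** (a) The upper bound is Theorem 1. For the lower bound, let $1\le N\le\lceil L_k\rceil-k$. We show that $N$ is not a uniform $k$-forecast horizon.

First suppose $\eta>0$. Put $H=N+k$, so that $H-1<L_k$, and choose

$$F=\frac{\eta-2\varepsilon}{1-\alpha^k},\qquad G=a+\varepsilon-F\alpha^k.$$

The first two conditions in (11) hold with equality. At $\varepsilon=0$ we have

$$F>0,\qquad G=\frac{A_k}{1-\alpha^k}>0,\qquad b-F=\frac{B_k}{1-\alpha^k}.$$

Since $H-1<L_k$, it follows that $G\alpha^{1-H}+F<b$. Thus all the requirements of Lemma 5 hold for small $\varepsilon>0$. The instances with $T=N,\ldots,N+k$ agree through $N$, and their unique optimal first decisions are all different.

Now suppose $\eta=0$. Then $L_k=\log_\alpha(a/b)$, so $\alpha^Nb>a$. Take $I_0=0$, $h_n(x)=\sigma x$, $c_1(x)=\delta x$, and $c_n(x)=\gamma x$ for $n\ge2$. Let the only demand be $D_{N+1}=j$. Period 1 is strictly the cheapest source for every unit, so the unique optimal first decision is $j$. Taking $j=0,\ldots,k$ proves the claim.

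(b) Take $G=0$, $F=(a+\varepsilon)\alpha^{-k}$, and $H=\infty$. The first condition in (11) holds with equality. Since $A_k<0$ means $a(\alpha^{-k}-1)<\eta$, the second holds for small $\varepsilon>0$. The third follows from

$$F+\varepsilon=F\alpha^k+F(1-\alpha^k)+\varepsilon\le a+\eta\le b.$$

Let $D_n=1$ for all $n$. Producing one unit in each period has finite cost, so A1 holds. For any $N$, the instances of Lemma 5 with $T=N,\ldots,N+k$ agree with this one through $N$. They have $k+1$ different unique optimal first decisions, which are those of $Q(N),\ldots,Q(N+k)$.

(c) Here $\eta>0$. Suppose $\gamma>\delta+\eta$. A uniform $k$-forecast horizon for $\eta$ is also one for each $\eta'<\eta$, because the class of instances shrinks. As $\eta'\uparrow\eta$, the corresponding $A_k$ decreases to zero, while $B_k$ tends to $(1-\alpha^k)(\gamma-\delta-\eta)>0$. The lower bound in (a) therefore tends to infinity.

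If $\gamma=\delta+\eta$, then $A_k=B_k=0$ and (4) is impossible. The proof of Theorem 1 then applies with $N=k$. □

Part (b), applied with $k-1$ in place of $k$, shows that the number $k$ in Corollary 2 is attained whenever $k\ge2$ and $A_{k-1}<0<A_k$. Lemma 5 also shows that monotonicity can fail where a uniform forecast horizon exists. If $\eta>0$, $A_1>0$, and $L_1>2$, the construction in (a) with $k=1$ and $H=3$ has optimal first decisions $1,2,1$ for $T=1,2,3$.

## 5. Computing the Candidate Decisions

The least $k$ satisfying (1) is

$$k^*=1+\left\lfloor\log_\alpha\frac{(1-\alpha)\delta+\sigma}{(1-\alpha)(\delta+\eta)+\sigma}\right\rfloor. \tag{13}$$

This is the formula of Smith and Zhang, applied to the price range $[\delta,\delta+\eta]$. Applied to the full range $[\delta,\gamma]$, their formula gives the number of periods to forecast under convex costs. Applied to the economies of scale alone, it gives the number of candidates that suffices without convexity.

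When $k^*=1$, Corollary 1 supplies the algorithm. In general, the candidates can be found from a one-parameter family of finite problems.

Fix the data through period $M$. For each inventory level $i$ that is feasible at the end of period $M$, let $Q[i]$ be the instance with these data and with $D_{M+1}=i$. Its later demands are zero, and its costs after period $M$ are $c_n(x)=\gamma x$ and $h_n(x)=\sigma x$. This is an $(M+1)$-period problem and can be solved by dynamic programming.

**LEMMA 6.** *Let $P$ be the lean schedule of any instance with the given data through $M$, and let $i=I_M$. Then $P$ agrees with the lean schedule of $Q[i]$ in periods $1,\ldots,M$.*

**PROOF.** Let $P'$ be the lean schedule of $Q[i]$, and put $i'=I'_M$. It ends period $M+1$ with no inventory, so $P'_{M+1}=i-i'\ge0$. Write $C_M$ for cost over the first $M$ periods. The first $M$ decisions of $P$, followed by zeros, are feasible for $Q[i]$. Hence

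$$C_M(P')+\alpha^M\gamma(i-i')\le C_M(P). \tag{14}$$

In the original instance, replace the first $M$ decisions of $P$ by those of $P'$, and raise production in period $M+1$ by $i-i'$. This is feasible. By A2 and (14), it does not increase cost.

Since $P$ is optimal, equality holds in (14), and both substituted schedules are optimal for their instances. Leanness of $P$ and $P'$ now forces their first $M$ decisions to coincide. □

Suppose all demands, including those beyond $M$, are known to be at most $\bar D$. Let $N_0\ge1$ be an integer with $\alpha^{N_0}b\le a$. Then every lean schedule satisfies

$$I_M\le\max\{I_0,N_0\bar D\}. \tag{15}$$

Otherwise it has a last production period $s\le M$, and its inventory is positive from period $s$ through period $M+N_0-1$. Lemma 1 would then give $a<\alpha^{N_0}b$.

We thus have a finite procedure. Set $M=n+N_k-1$, and solve $Q[i]$ for each feasible $i$ up to the bound (15). By Theorem 1, the lean schedules have at most $k$ distinct initial segments of length $n$. By Lemma 6, for every continuation with demands at most $\bar D$, one of these segments begins an infinite horizon optimal schedule.

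Table 1 illustrates the magnitudes for monthly periods. We take $\alpha=0.99$, $\delta=1$, and $\sigma=0.02$. The threshold for a single candidate is then $\eta=0.0303\ldots$.

**Table 1. The $k$-Forecast Horizon $N_k$ in Months**

| $\eta$ | $k$ | $\gamma=1.2$ | $\gamma=1.5$ |
|---|---|---|---|
| 0 | 1 | 7 | 16 |
| 0.01 | 1 | 9 | 22 |
| 0.02 | 1 | 17 | 39 |
| 0.03 | 1 | 189 | 280 |
| 0.03 | 2 | 12 | 28 |
| 0.05 | 2 | 26 | 62 |
| 0.10 | 4 | 20 | 57 |

By Theorem 2, the entries with $k=1$ cannot be reduced. With $\gamma=1.2$, it never pays to carry a unit for seven months, whatever the value of $\eta$. Yet a quantity discount of 0.03 per unit can require a 189-month forecast to settle the first decision, while a 12-month forecast always narrows it to two candidates. These are worst cases over all instances with the stated bounds. Additional structure, such as a pure setup cost or a lower bound on demand, may permit shorter horizons or fewer candidates.

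## References

Bean, J. C., R. L. Smith. 1984. Conditions for the existence of planning horizons. *Math. Oper. Res.* **9** 391–401.

Bès, C., S. P. Sethi. 1988. Concepts of forecast and decision horizons: Applications to dynamic stochastic optimization problems. *Math. Oper. Res.* **13** 295–310.

Chand, S., T. E. Morton. 1986. Minimal forecast horizon procedures for dynamic lot size models. *Naval Res. Logist. Quart.* **33** 111–122.

Chand, S., S. P. Sethi, J. M. Proth. 1990. Existence of forecast horizons in undiscounted discrete-time lot size models. *Oper. Res.* **38** 884–892.

Chand, S., S. P. Sethi, G. Sorger. 1992. Forecast horizons in the discounted dynamic lot size model. *Management Sci.* **38** 1034–1048.

Cheevaprawatdomrong, T., R. L. Smith. 2004. Infinite horizon production scheduling in time-varying systems under stochastic demand. *Oper. Res.* **52** 105–115.

Federgruen, A., M. Tzur. 1994. Minimal forecast horizons and a new planning procedure for the general dynamic lot sizing model: Nervousness revisited. *Oper. Res.* **42** 456–468.

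Federgruen, A., M. Tzur. 1995. Fast solution and detection of minimal forecast horizons in dynamic programs with a single indicator of the future: Applications to dynamic lot-sizing models. *Management Sci.* **41** 874–893.

Ghate, A., R. L. Smith. 2009. Optimal backlogging over an infinite horizon under time-varying convex production and inventory costs. *Manufacturing Service Oper. Management* **11** 362–368.

Lortz, T. D., I. S. Dolinskaya, A. Ghate, R. L. Smith. 2015. Solvability in infinite horizon optimization. *Oper. Res. Lett.* **43** 498–503.

Lundin, R. A., T. E. Morton. 1975. Planning horizons for the dynamic lot size model: Zabel vs. protective procedures and computational results. *Oper. Res.* **23** 711–734.

Modigliani, F., F. E. Hohn. 1955. Production planning over time and the nature of the expectation and planning horizon. *Econometrica* **23** 46–66.

Smith, R. L., R. Q. Zhang. 1998. Infinite horizon production planning in time-varying systems with convex production and inventory costs. *Management Sci.* **44** 1313–1320.

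Veinott, A. F., Jr. 1964. Production planning with convex costs: A parametric study. *Management Sci.* **10** 441–460.

Wagner, H. M., T. M. Whitin. 1958. Dynamic version of the economic lot size model. *Management Sci.* **5** 89–96.
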